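# Optimal Locally Private Multi-index Classification with Public Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric classification under local differential privacy (LDP) when the label depends on $d$ features only through an unknown $k$-dimensional projection, and a labeled public sample is available. For Gaussian features and under posterior drift, we determine the non-interactive minimax excess risk up to logarithmic factors, for all sample sizes. Private data alone suffers the curse of the ambient dimension, even with unlimited interaction. Public data removes this curse at the sample size needed to *detect* a $k$-dimensional signal, which is polynomially smaller than the size needed to learn it. The two samples together can therefore converge polynomially faster than either one alone. For single-index models with Hölder exponent at least $1/2$ and no drift, we also determine the interactive rate. In one regime it depends on the product of the two sample sizes.

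## 1. Introduction

Under LDP, each person randomizes their record before anyone else sees it. This protection is expensive: in nonparametric classification it effectively doubles the dimension (Berrett and Butucea, 2019). A common remedy is to add a small public sample. Ma and Yang (2024) found the minimax rate for this combination. Up to logarithms, it is the better of the rates that the two samples achieve separately.

Their experiments suggest a further benefit. A partition grown on public data makes the private sample more useful, especially when the splitting rule can ignore irrelevant features. Their rate cannot reflect this effect, because a uniform grid is already optimal in their model.

We study a standard model in which the partition has something to learn. In the *multi-index model*, the label depends on an unknown $k$-dimensional projection of the features. Without privacy, not knowing the projection leaves the exponent of the rate unchanged. With privacy, three questions arise.

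*1. Can a locally private learner exploit this structure by itself?*

*2. How much public data is needed to supply the structure?*

*3. Can interaction take the place of public data?*

Let $n_P$ and $n_Q$ be the private and public sample sizes, and put $N=n_P\varepsilon^2$. For a Lipschitz single-index model in dimension $d\ge3$, with no margin condition and no drift, our results give the following minimax rates up to logarithms.

| Data | Protocol | Excess risk |
|---|---|---|
| Public | none needed | $n_Q^{-1/3}$ |
| Private | non-interactive | $N^{-1/(d+3)}$ |
| Private | interactive | $N^{-1/(d+2)}$ |
| Both | non-interactive | $n_Q^{-1/3}\wedge\big[N^{-1/4}\vee\big(n_Q^{-2/5}\wedge N^{-1/(d+3)}\big)\big]$ |
| Both | interactive | $n_Q^{-1/3}\wedge\big[N^{-1/4}\vee\big(n_Q^{-2/5}\wedge N^{-1/(d+2)}\wedge(Nn_Q)^{-1/(d+4)}\big)\big]$ |

For example, take $n_Q=N^{5/8}$. Public data alone gives $N^{-5/24}$, and private data alone gives at best $N^{-1/(d+2)}$. Together they give $N^{-1/4}$ in one round, whatever the fixed dimension $d$.

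Our contributions answer the three questions in turn.

- We find the exact exponents without public data, for both non-interactive and fully interactive protocols. Both tend to zero as $d$ grows with $k$ fixed.
- We find the non-interactive minimax rate for all $n_P$ and $n_Q$, allowing a margin condition and posterior drift. In two of its four regimes, the optimal procedure learns a partition from public data and labels the cells with private data. There it beats both single-sample rates by a polynomial factor.
- We prove a lower bound for fully interactive protocols with public data. If $d\ge5k/2$, interaction does not lower the exponent of the public sample size needed to match a private learner who knows the projection.

Section 2 reviews earlier work. Section 3 describes the setting and the classifiers, and Section 4 gives the non-interactive results. Section 5 treats interaction and Section 6 concludes. All proofs are in the appendix.

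## 2. Related Work

### 2.1 Private Learning with Public Data

The closest work is Ma and Yang (2024), which adopts the posterior drift model of Cai and Wei (2021). We take the idea of building the partition from public data from that paper and from Ma et al. (2023). Rates of the better-of-two form also appear in distributed private classification (Auddy et al., 2024) and in mean estimation and convex optimization (Lowy et al., 2024; Ullah et al., 2024).

Gains from combining samples are known for particular tasks. Beimel et al. (2020) give several for a small trusted curator working with local randomizers. One of them selects a coordinate with the curator's data and then estimates its mean locally, so it is a finite-dimensional precursor of our procedure. Ganesh et al. (2023) construct a centrally private problem that requires public pretraining. We give matching bounds in a classical nonparametric model, and identify the nonparametric testing rate as the threshold.

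### 2.2 Interaction in Local Privacy

Separations between interactive and non-interactive LDP are known for learning linear classifiers (Dagan and Feldman, 2020) and estimating quadratic functionals (Butucea et al., 2023). Auddy et al. (2026) prove one for vertical federated regression. Duchi and Rogers (2019) and Joseph et al. (2019) give lower bounds under full interaction. Our interactive lower bound builds on an idea of Acharya et al. (2022): the power to detect a perturbation is limited by what has already been learned about its signs.

### 2.3 Dimension Reduction

Non-private multi-index estimation is classical. Our interactive search resembles the iterative refinement of Hristache et al. (2001). Hiding a moment-matched perturbation in a random direction is the standard device for statistical query lower bounds (Diakonikolas et al., 2017). We need a sharp version in fixed dimension, with the frequency of the perturbation growing. The exponent $k/2$ and the second-moment argument behind it come from nonparametric testing (Ingster and Suslina, 2003). Our selection rule is a median-of-means tournament in the style of Lugosi and Mendelson (2020).

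## 3. Locally Private Classification on a Learned Subspace

### 3.1 Problem Setting

Let $P$ and $Q$ be distributions on $\mathbb R^d\times\{-1,1\}$, with regression functions $g_P(x)=\mathbb E_P[Y\mid X=x]$ and $g_Q(x)=\mathbb E_Q[Y\mid X=x]$. Each of $n_P$ users holds an independent record from $P$. The public sample $D^Q$ consists of $n_Q$ independent records from $Q$. The excess risk of a classifier $f:\mathbb R^d\to\{-1,1\}$ is
$$\mathcal E(f)=\mathbb E\big[|g_P(X)|\,\mathbf 1\{f(X)g_P(X)<0\}\big].$$

Throughout, $0<\varepsilon\le1$, $N=n_P\varepsilon^2$, $n=n_P+n_Q+3$ and $\Lambda=\log n$. Constants may depend on $d$ and the other model parameters, but not on $n_P,n_Q,\varepsilon$. We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C\Lambda^Cb$. The orthogonal projection onto $W$ is $\Pi_W$, and $\varphi_j$ is the standard Gaussian density in dimension $j$. We set $0^{-a}=\infty$ for $a>0$, and $\operatorname{sign}(0)=1$.

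**Definition 1 (LDP protocols).** The history of a protocol begins with $D^Q$ and independent shared randomness. At each of finitely many steps, a user chosen from the history appends a message. The density of this message depends on the history and on that user's record.

Let $\ell_{i,t}(x,y)$ be the product of the densities of user $i$'s messages up to step $t$, evaluated at the record $(x,y)$. The protocol is *$\varepsilon$-LDP* if, for every history and all $i,t,x,y,x',y'$,
$$\ell_{i,t}(x,y)\le e^\varepsilon\ell_{i,t}(x',y').$$
It is *non-interactive* if each user speaks once, with a mechanism that does not depend on other messages. The classifier is a function of the final history.

As in Ma and Yang (2024), a non-interactive mechanism may depend on the public sample.

### 3.2 Subspace Partition

Fix a bandwidth $h\in[1/n,1]$ and a large constant $C_0$, and put $R=C_0\Lambda$. Let $\mathcal W$ be a minimal $n^{-C_0}$-net of the $k$-dimensional subspaces, for the distance $\|\Pi_W-\Pi_{W'}\|$. Then $\log|\mathcal W|\lesssim\Lambda$.

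Give each $W$ a grid of cubes of side $h$. Their preimages under $\Pi_W$ are the *$W$-cells*. Only $O((R/h)^k)$ of them meet the ball $B_R=\{|x|\le R\}$.

We score $W$ by how much of a smoothed version of $g_Q$ it explains. Put $b=h/R$. Let $K_W(x,x')$ be the density of $\mathcal N(\sqrt{1-b^2}\,\Pi_Wx,\,b^2I_W)$ with respect to $\mathcal N(0,I_W)$, evaluated at $\Pi_Wx'$. This is the symmetric Mehler kernel on $W$.

Split half of the public sample into $2\lceil C_0^2\Lambda\rceil+1$ blocks of equal size $m$, discarding any remainder. With $\bar Y_i=Y_i\mathbf 1\{|X_i|\le R\}$, define
$$U_j(W)=\frac1{m(m-1)}\sum_{i\ne i'\text{ in block }j}\bar Y_i\bar Y_{i'}K_W(X_i,X_{i'}),$$
$$\widehat V\in\arg\min_{W\in\mathcal W}\ \max_{W'\in\mathcal W}\ \operatorname{median}_j\big(U_j(W')-U_j(W)\big).\tag{1}$$
If $m<2$, take any $\widehat V$.

Omitting the terms $i=i'$ is essential. It replaces a bias of order $h^{-k}/n_Q$ by a fluctuation of order $h^{-k/2}/n_Q$. The score can then recognize a good partition before the public sample can label its cells.

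### 3.3 Privacy Mechanism and Classifiers

Given finitely many disjoint sets $A$, user $i$ releases
$$Z_{i,A}=Y_i\mathbf 1\{X_i\in A\}+(2/\varepsilon)\zeta_{i,A},\tag{2}$$
where the $\zeta_{i,A}$ are independent standard Laplace variables. Changing a record moves the noiseless vector by at most $2$ in $\ell_1$, so (2) is $\varepsilon$-LDP. Let $\widehat\mu_A$ be the average of the $Z_{i,A}$. It estimates $\mu_A=\mathbb E[g_P(X)\mathbf 1\{X\in A\}]$.

We use three non-interactive classifiers.

- **Combined, $\widehat f_{PQ}$.** Apply (2) to the $\widehat V$-cells meeting $B_R$, and label each cell by $\operatorname{sign}\widehat\mu_A$.
- **Private only, $\widehat f_P$.** Apply (2) to the $d$-dimensional grid cubes of side $h$ meeting $B_R$. For each $W\in\mathcal W$, group the cubes by the $W$-cell containing their center. Maximize $\sum_Af(A)\widehat\mu_A$ over all $W$ and all labelings $f$ that are constant on its groups.
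- **Public only, $\widehat f_Q$.** Output $\operatorname{sign}\widehat G$, where $\widehat G(x)$ averages $\bar Y_iK_{\widehat V}(x,X_i)$ over the unused half of $D^Q$.

The first two classifiers are arbitrary outside the queried sets.

## 4. Theoretical Results

### 4.1 Minimax Convergence Rate

**Assumption 1 (Multi-index structure).** Under both $P$ and $Q$, $X\sim\mathcal N(0,I_d)$. There is an unknown subspace $V$ of dimension $k$, with $1\le k<d$, such that $g_P$ and $g_Q$ depend only on $\Pi_Vx$. For some $\alpha\in(0,1]$ and $L>0$,
$$|g_P(x)-g_P(x')|\le L|x-x'|^\alpha.$$

**Assumption 2 (Margin).** For some $\beta\in[0,1/\alpha]$ and $C_\beta\ge1$, we have $\mathbb P(0<|g_P(X)|\le t)\le C_\beta t^\beta$ for all $t>0$.

**Assumption 3 (Posterior drift).** For some $\gamma\ge1/2$ and $C_\gamma\in(0,1]$, we have $g_Pg_Q\ge0$ and $|g_Q|\ge C_\gamma|g_P|^\gamma$.

No smoothness is required of $g_Q$. Let $\mathcal F$ be the class of pairs $(P,Q)$ satisfying these assumptions. Put
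$$\sigma=\alpha(1+\beta),\qquad\tau=\alpha(2\gamma+\beta).$$
The rate involves four bandwidths:
$$h_Q=n_Q^{-\frac1{\tau+k}},\qquad h_{\rm det}=n_Q^{-\frac1{\tau+k/2}},\qquad h_{\rm or}=N^{-\frac1{2\sigma+2k}},\qquad h_P=N^{-\frac1{2\sigma+k+d}}.$$
They correspond to public learning, public detection, private learning by an oracle who knows $V$, and private learning without $V$. Define
$$h_{\rm NI}=1\wedge h_Q\wedge\big[h_{\rm or}\vee(h_{\rm det}\wedge h_P)\big].$$

**Theorem 2.** *Every non-interactive $\varepsilon$-LDP classifier satisfies*
$$\sup_{\mathcal F}\mathbb E\,\mathcal E(\widehat f)\gtrapprox h_{\rm NI}^\sigma.$$
*If $\gamma=1$, this holds already on the subclass $Q=P$.*

The marginal distribution is known, so the bound persists with any amount of unlabeled public data.

### 4.2 Convergence Rate of the Classifiers

**Theorem 3.** *Let $h\in[1/n,1]$. Uniformly over $\mathcal F$, the bound $\mathbb E\,\mathcal E(\widehat f)\lessapprox h^\sigma$ holds*

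1. *for $\widehat f_{PQ}$ if $h\ge h_{\rm or}\vee h_{\rm det}$;*
2. *for $\widehat f_P$ if $h\ge h_P$;*
3. *for $\widehat f_Q$ if $h\ge h_Q$.*

*Consequently, the non-interactive minimax excess risk is $h_{\rm NI}^\sigma$ up to logarithmic factors.*

For fixed $\varepsilon$ and $n_Q=N^\nu$, there are four regimes.

| Range of $\nu$ | Minimax rate | Role of public data |
|---|---|---|
| $\nu\le\frac{\tau+k/2}{2\sigma+k+d}$ | $N^{-\sigma/(2\sigma+k+d)}$ | none |
| $\frac{\tau+k/2}{2\sigma+k+d}<\nu<\frac{\tau+k/2}{2\sigma+2k}$ | $n_Q^{-\sigma/(\tau+k/2)}$ | supplies the partition and limits the rate |
| $\frac{\tau+k/2}{2\sigma+2k}\le\nu<\frac{\tau+k}{2\sigma+2k}$ | $N^{-\sigma/(2\sigma+2k)}$ | as good as knowing $V$ |
| $\nu\ge\frac{\tau+k}{2\sigma+2k}$ | $n_Q^{-\sigma/(\tau+k)}$ | suffices alone |

In the two middle regimes, the rate is polynomially faster than both $h_P^\sigma$ and $h_Q^\sigma$.

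Formally setting $k=d$ removes the hidden subspace and gives $h_P=h_{\rm or}$. The formula then reduces to the better of two rates, and at $\beta=0$ it is the rate of Ma and Yang (2024). For $\beta>0$ the exponents differ from theirs because the Gaussian density is not bounded below. In particular, for $\gamma=1$, $h_Q^\sigma$ is the mild-density rate of Audibert and Tsybakov (2007) in dimension $k$.

### 4.3 Eliminating Knowledge of the Marginal

The kernel in (1) uses the Gaussian distribution. In a range that includes Lipschitz models with one or two indices, a bias-corrected Gini index gives the same rate for an unknown marginal.

For each $W$, take the smallest centered dyadic cube in $W$ that covers $\Pi_WB_R$, and subdivide it into a tree whose leaves are the grid cubes. Visit the cubes from the leaves to the root. Whenever a cube contains at least two projected public points that are not yet grouped, make these points a group. Choose $\widehat V\in\mathcal W$ to maximize
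$$\sum_{\text{groups }G}\frac1{|G|-1}\sum_{i\ne i'\in G}Y_iY_{i'}.\tag{3}$$

**Theorem 4.** *Let $Q=P$, $\gamma=1$, $\beta=0$ and $k\le2\alpha$. Replace the Gaussian marginal by an arbitrary unknown distribution with $\mathbb Ee^{|X|}\le C_X$, where $C_X$ is at least the Gaussian value. The non-interactive minimax excess risk is still $h_{\rm NI}^\alpha$ up to logarithmic factors.*

## 5. The Role of Interaction

### 5.1 A Lower Bound for All Protocols

An interactive curator can search for $V$ with some users and label cells with the others. Public data can also guide this search. Two further bandwidths appear:
$$h_{\rm int}=N^{-\frac1{2\sigma+d}},\qquad h_\times=(Nn_Q)^{-\frac1{2\sigma+\tau+d}}.$$
Define
$$\overline h=1\wedge h_Q\wedge\big[h_{\rm or}\vee(h_{\rm det}\wedge h_{\rm int})\big],\qquad \underline h=1\wedge h_Q\wedge\big[h_{\rm or}\vee(h_{\rm det}\wedge h_{\rm int}\wedge h_\times)\big].$$

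**Theorem 5.** *Every $\varepsilon$-LDP classifier, with any amount of interaction, satisfies*
$$\sup_{\mathcal F}\mathbb E\,\mathcal E(\widehat f)\gtrapprox\underline h^{\,\sigma}.$$
*If $\gamma=1$, this holds already on the subclass $Q=P$.*

Suppose that $d\ge5k/2$ and $\nu<(\tau+k/2)/(2\sigma+2k)$. Then each of $h_Q,h_{\rm det},h_{\rm int},h_\times$ is polynomially larger than $h_{\rm or}$. The public sample size used by $\widehat f_{PQ}$ to reach the oracle rate therefore has the optimal exponent even among interactive protocols.

### 5.2 Interactive Search

After localization, the Fourier coefficients of $g_P$ concentrate in a thin tube around $V$. Our protocol maintains a convex set of candidate frequencies. It repeatedly halves the volume of this set by discarding frequencies whose total energy is tested to be small. Finally it estimates the coefficients that remain.

**Theorem 6.** *There is an $\varepsilon$-LDP protocol with $O(\Lambda)$ rounds, in which each user speaks at most once, such that*
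$$\sup_{\mathcal F}\mathbb E\,\mathcal E(\widehat f)\lessapprox\overline h^{\,\sigma}.$$
*If $k=1$, $\alpha\ge1/2$, $\gamma=1$ and $Q=P$, the bound improves to $\underline h^{\,\sigma}$.*

Without public data, the interactive minimax rate is thus $N^{-\sigma/(2\sigma+\max(d,2k))}$, compared with $N^{-\sigma/(2\sigma+d+k)}$ without interaction. With public data, $\overline h$ and $\underline h$ can differ only when
$$d>2k\qquad\text{and}\qquad\frac\tau{2\sigma+d}<\nu<\frac{\tau+k/2}{2\sigma+d-k/2}.\tag{4}$$
Under its additional conditions, the second part of Theorem 6 closes this window.

## 6. Conclusion and Discussions

Local privacy makes an unknown projection costly, and public data can supply the projection before it can predict equally well by itself. The performance of a classifier trained on the public sample alone can therefore understate the value of that sample by a polynomial factor.

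Several questions remain. We have not determined the interactive rate inside (4), except under the additional conditions of Theorem 6. Unknown marginals are covered only in the range of Theorem 4, and we do not treat $\gamma<1/2$, large $\varepsilon$ or sharp logarithmic factors. Our procedures use the model parameters, and the search over $\mathcal W$ takes polynomial time only for fixed $d$.

## Appendix A. Proofs

For a bandwidth $h$, write
$$u=Nh^{2\sigma},\qquad v=n_Qh^\tau.$$

A quantity is *negligible* if it is $O(n^{-C})$, where $C$ can be made as large as needed by increasing the constants in the procedure. "With high probability" means outside an event of negligible probability. Since $h\ge1/n$ in the upper bounds, such terms can be absorbed.

In the upper bounds we may also assume $h\le1/(C\Lambda^C)$ for any fixed $C$, since otherwise $\mathcal E\le1$ suffices. This makes every subsample used below large enough.

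### A.1 Proof of Theorem 2

**The family.** Fix a small $h>0$, and put $\lambda=\log(1/h)$ and $\kappa=h^{\alpha\beta}$. Take $z_0\in\mathbb R^k$ with $|z_0|^2=2\alpha\beta\lambda$. On the cube of side $\lambda^{-1/2}$ centered at $z_0$, we have $\varphi_k\asymp\kappa$ and $|\nabla\log\varphi_k|\lesssim\sqrt\lambda$. Pack this cube with $M\asymp(h\sqrt\lambda)^{-k}$ non-overlapping cubes $z_j+[0,h]^k$.

With $c_d=1/(2d+2)$, define
$$\psi_0(z)=\Big(1-\frac{|z-c_d\mathbf 1|_\infty}{c_d}\Big)_+^\alpha,\qquad\psi(z)=\sum_{i=0}^d(-1)^i\binom di\psi_0(z-2ic_de_1).$$
The summands have non-overlapping supports in $[0,1]^k$. For a small constant $c$, put
$$\phi_j(z)=c\,h^\alpha\,\psi\Big(\frac{z-z_j}h\Big)\frac\kappa{\varphi_k(z)},\qquad\phi_j^Q=\operatorname{sign}(\phi_j)|\phi_j|^\gamma.$$

Let $O$ be a uniformly random $k\times d$ matrix with orthonormal rows. Independently, let $\omega$ be uniform on $\{-1,1\}^M$. Set
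$$g_P(x)=\sum_j\omega_j\phi_j(Ox),\qquad g_Q(x)=\sum_j\omega_j\phi_j^Q(Ox).$$
For small $c$, Assumptions 1 and 3 hold and both functions are bounded by $1/2$. If $\gamma=1$, they coincide. Since $\beta\le1/\alpha$,
$$\mathbb P(0<|g_P|\le t)\lesssim\kappa Mh^k\min\{1,(t/h^\alpha)^{1/\alpha}\}\lesssim\lambda^{-k/2}t^\beta.$$
So Assumption 2 holds for small $h$.

Let $\mathbb P_{O,\omega}$ be the law of the full history, and let $\omega^j$ be $\omega$ with coordinate $j$ flipped. For any classifier, the excess risks on the $j$th bump under its two signs sum to $w=\mathbb E|\phi_j(OX)|\asymp h^{\sigma+k}$. Assouad's argument gives
$$\sup_{\mathcal F}\mathbb E\,\mathcal E(\widehat f)\ge\frac{Mw}2(1-\overline{\rm TV}),\qquad\overline{\rm TV}=\frac1M\sum_j\mathbb E_{O,\omega}{\rm TV}(\mathbb P_{O,\omega},\mathbb P_{O,\omega^j}).\tag{5}$$
Since $Mw\asymp h^\sigma\lambda^{-k/2}$, it suffices to show that $\overline{\rm TV}\le1/2$.

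**The public sample.** Let $P_0$ have Gaussian features and an independent fair label. We have $\mathbb E\phi_j^Q(OX)^2\lesssim h^{\tau+k}$. Pinsker's inequality and the bound ${\rm KL}\le\chi^2$ for one record give
$${\rm TV}(Q_{O,\omega}^{n_Q},Q_{O,\omega^j}^{n_Q})\lesssim\sqrt{vh^k},\qquad{\rm KL}(Q_{O,\omega}^{n_Q}\,\|\,P_0^{n_Q})\lesssim v.\tag{6}$$
For fixed $O$ and an independent copy $\omega'$ of $\omega$,
$$1+\chi^2\big(\mathbb E_\omega Q_{O,\omega}^{n_Q}\,\|\,P_0^{n_Q}\big)=\mathbb E_{\omega,\omega'}\Big(1+\sum_j\omega_j\omega_j'\,\mathbb E(\phi_j^Q)^2\Big)^{n_Q}\le\prod_j\cosh\big(n_Q\mathbb E(\phi^Q_j)^2\big)\le e^{Cv^2h^k}.$$
Consequently, if $vh^{k/2}\le1$, then
$${\rm TV}\big(\text{law of }(O,D^Q),\ \text{uniform}\otimes P_0^{n_Q}\big)\lesssim vh^{k/2}.\tag{7}$$

**Bounded queries.** The ambient dimension enters through the following lemma.

**Lemma 7.** *For every measurable $\Psi:\mathbb R^d\to[-1,1]$,*
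$$\mathbb E_O\sum_j\big(\mathbb E_X\Psi(X)\phi_j(OX)\big)^2\lesssim\lambda^{d/2}h^{2\sigma+d}.$$

*Proof.* The part of $\Psi$ outside a ball of radius $C\sqrt\lambda$ contributes at most $\mathbb P(|X|>C\sqrt\lambda)^2\le h^{2\sigma+d}$. We may therefore assume that $\Psi$ vanishes there, so that $\int\Psi^2dx\lesssim\lambda^{d/2}$. Define
$$F(z)=\int_{\ker O}\Psi(O^\top z+y)\varphi_{d-k}(y)\,dy,\qquad\mathsf DF(z)=\sum_{i=0}^d(-1)^i\binom diF(z+2ic_dhe_1).$$
Then
$$\mathbb E_X\Psi(X)\phi_j(OX)=ch^\sigma\int\mathsf DF(z)\,\psi_0\big((z-z_j)/h\big)\,dz.$$
By Cauchy–Schwarz and the disjointness of the supports, the sum of squares over $j$ is at most $Ch^{2\sigma+k}\int(\mathsf DF)^2dz$.

The Fourier multiplier of $\mathsf D$ is $O(\min(1,h|\zeta|)^d)$. Moreover, $\widehat F(\zeta)$ is a constant times $\int_{\ker O}\widehat\Psi(O^\top\zeta+\zeta')e^{-|\zeta'|^2/2}d\zeta'$. Cauchy–Schwarz and Plancherel give
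$$\int(\mathsf DF)^2dz\lesssim\int_{\mathbb R^d}\min(1,h|\xi|)^{2d}\,e^{-|\Pi_{\ker O}\xi|^2/2}\,|\widehat\Psi(\xi)|^2d\xi.$$
The ratio $|\Pi_{\ker O}\xi|^2/|\xi|^2$ has the ${\rm Beta}(\frac{d-k}2,\frac k2)$ law, whose distribution function is $O(t^{(d-k)/2})$. The exponential factor therefore has mean $O(|\xi|^{-(d-k)})$. Since $\min(1,h|\xi|)^{2d}\le(h|\xi|)^{d-k}$, we obtain $\mathbb E_O\int(\mathsf DF)^2dz\lesssim h^{d-k}\lambda^{d/2}$. ∎

**The private messages.** Define $b_{i,t}\in\mathbb R^M$ by
$$b_{i,t,j}=\frac{\mathbb E_{P_0}[\ell_{i,t}(X,Y)\,Y\phi_j(OX)]}{\mathbb E_{P_0}\ell_{i,t}(X,Y)},$$
and let $b_i$ be its final value. Given the initial history, the likelihood ratio of the messages against private data from $P_0$ is
$$\prod_i\big(1+\langle\omega,b_{i,t}\rangle\big),\qquad\text{where }|\langle\omega,b_{i,t}\rangle|\le\tfrac12.\tag{8}$$

We can write $b_{i,t,j}=\mathbb E\Psi(X)\phi_j(OX)$ with
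$$\Psi(x)=\frac{\ell_{i,t}(x,1)-\ell_{i,t}(x,-1)}{2\,\mathbb E_{P_0}\ell_{i,t}}.$$
Privacy gives $|\Psi|\le(e^\varepsilon-1)/2\le\varepsilon$. By Lemma 7, every fixed history satisfies
$$|b_{i,j}|\le\varepsilon w,\qquad\mathbb E_O\sum_i|b_i|^2\le B_0:=C\lambda^{d/2}uh^d.\tag{9}$$

Put $r_i=(1+\langle\omega^j,b_i\rangle)/(1+\langle\omega,b_i\rangle)$. This is the likelihood ratio for changing only user $i$'s distribution, so it has conditional mean one given $D^Q$. Also $r_i\ge1/3$ and $|r_i-1|\le4|b_{i,j}|$. Use the inequality $\log(1/r)\le1-r+(r-1)^2/r$. It shows that, given $D^Q$, the divergence between the message laws under $\omega$ and $\omega^j$ is at most $48\sum_i\mathbb Eb_{i,j}^2$. Together with (6), Pinsker's inequality and concavity, this yields
$$\overline{\rm TV}\lesssim\sqrt{vh^k}+\mathbb E\min\{1,\sqrt{I/M}\},\qquad I=\mathbb E\Big[\sum_i|b_i|^2\,\Big|\,O,\omega,D^Q\Big].\tag{10}$$

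The first bound in (9) now gives, for **every** protocol,
$$\overline{\rm TV}\lesssim\sqrt{vh^k}+\sqrt{uh^{2k}}.\tag{11}$$

Let $I_0(O,D^Q)$ be defined like $I$, but with private data from $P_0$. By (9), $\mathbb E_OI_0\le B_0$ for every fixed $D^Q$. In a non-interactive protocol, $b_i$ involves only user $i$'s message, whose likelihood ratio is at most $3/2$. Hence $I\le\frac32I_0$. If $vh^{k/2}\le1$, then (7) and (10) give
$$\overline{\rm TV}\lesssim\sqrt{vh^k}+vh^{k/2}+\sqrt{\lambda^d\,uh^{d+k}}.\tag{12}$$

**Conclusion.** Take $h=h_{\rm NI}/(C\Lambda^C)$ with $C$ large. Since $h_{\rm NI}\ge1/n$, we have $\lambda\lesssim\Lambda$. Either $h_{\rm NI}\le h_Q\wedge h_{\rm or}$, and (11) gives $\overline{\rm TV}\le1/2$, or $h_{\rm NI}\le h_{\rm det}\wedge h_P$, and (12) does. Now apply (5). ∎

### A.2 Proof of Theorem 3

In this subsection, norms and inner products are those of $L^2(\mathcal N(0,I_d))$. Let $\mathsf E_W$ be conditional expectation given $\Pi_WX$. Let
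$$\mathsf Tg(x)=\mathbb E\,g\big(\sqrt{1-b^2}\,x+bZ\big),\qquad Z\sim\mathcal N(0,I_d),$$
be the Ornstein–Uhlenbeck operator. It is a positive semidefinite contraction that commutes with $\mathsf E_W$, and $\mathsf T\mathsf E_W$ has kernel $K_W$.

A Gaussian integration gives $\mathbb E_{X'}K_W(x,X')^2\le b^{-k}e^{|\Pi_Wx|^2/2}$. Hence
$$\mathbb E\big[\mathbf 1\{|X|\le R\}K_W(X,X')^2\big]\lesssim(R/b)^k\lessapprox h^{-k}.\tag{13}$$
Let $W_0\in\mathcal W$ be a closest subspace to $V$.

**Lemma 8 (Quality of the partition).** *With high probability,*
$$\|\mathsf Tg_Q-\mathsf T\mathsf E_{\widehat V}g_Q\|^2\lessapprox h^{-k/2}/n_Q.$$

*Proof.* Put $\Delta(W)=\|(I-\mathsf E_W)\mathsf T^{1/2}g_Q\|^2$. It dominates $\|\mathsf Tg_Q-\mathsf T\mathsf E_Wg_Q\|^2$.

The operator $\mathsf T^{1/2}$ is again an Ornstein–Uhlenbeck operator, with noise level at least $b/\sqrt2$. So $\mathsf T^{1/2}g_Q$ is an $O(1/b)$-Lipschitz function of $\Pi_Vx$. Comparing it with its value at $\Pi_{W_0}x$ shows that $\Delta(W_0)$ is negligible.

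Truncating $g_Q$ to $B_R$ changes it negligibly in norm. Up to negligible terms, therefore,
$$\mathbb EU_j(W)=\langle g_Q,\mathsf Tg_Q\rangle-\Delta(W).$$
Hoeffding's variance formula for U-statistics and (13) give
$$\operatorname{Var}\big(U_j(W')-U_j(W)\big)\lesssim\frac{\|\mathsf T(\mathsf E_{W'}-\mathsf E_W)g_Q\|^2}m+\frac{(R/b)^k}{m^2}\lesssim\frac{\Delta(W)+\Delta(W')}m+\frac{(R/b)^k}{m^2}.$$

Apply Chebyshev's inequality in each block, Hoeffding's inequality across blocks, and a union bound over pairs. With high probability, every median in (1) differs from $\Delta(W)-\Delta(W')$ by at most
$$\tfrac12\big(\Delta(W)+\Delta(W')\big)+\delta,\qquad\delta=C(R/b)^{k/2}/m.$$
The objective in (1) is then at most $\frac32\Delta(W_0)+\delta$ at $W_0$. Taking $W'=W_0$, it is at least $\frac12\Delta(\widehat V)-\frac32\Delta(W_0)-\delta$ at $\widehat V$. Thus $\Delta(\widehat V)\le6\Delta(W_0)+4\delta$. ∎

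**Lemma 9 (Transfer to $P$).** *For every square-integrable $G$,*
$$\mathcal E(\operatorname{sign}G)\lesssim h^\sigma+h^{\sigma-\tau}\|G-\mathsf Tg_Q\|^2.$$
*If $G$ depends only on $\Pi_Wx$, some classifier that is constant on $W$-cells satisfies the same bound.*

*Proof.* Points outside $B_R$ contribute negligibly. By Assumption 2, points with $|g_P|\le4Lh^\alpha$ contribute $O(h^\sigma)$.

At any other point $x$, the function $g_P$ keeps its sign and at least half its size within distance $2h$. The point $\sqrt{1-b^2}\,x+bZ$ lies within that distance whenever $|Z|\le R$. Assumption 3 therefore shows that $\mathsf Tg_Q(x)$ has the sign of $g_P(x)$ and size $\gtrsim|g_P(x)|^\gamma$. Since $\gamma\ge1/2$, a classification error at $x$ forces
$$|g_P(x)|\lesssim h^{\alpha(1-2\gamma)}|G(x)-\mathsf Tg_Q(x)|^2.$$
As $\alpha(1-2\gamma)=\sigma-\tau$, integrating proves the first claim.

For the second, label each cell by the sign of $G$ at a random point drawn from the conditional Gaussian law on that cell. The expected excess risk of this classifier is
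$$\mathbb E\big[|g_P(X)|\,\mathbf 1\{g_P(X)\operatorname{sign}G(X')<0\}\big],$$
where $X'$ is $X$ with its $W$-component resampled within the cell. The vector $X'$ is standard Gaussian and $|X'-X|\le\sqrt k\,h$. Hölder continuity and Assumption 2 bound the expectation by $Ch^\sigma+2\mathcal E(\operatorname{sign}G)$. ∎

*Proof of part 1.* Apply Lemma 9 with $G=\mathsf T\mathsf E_{\widehat V}g_Q$. By Lemma 8 and $h\ge h_{\rm det}$, the best labeling of the $\widehat V$-cells has excess risk $\lessapprox h^\sigma$ with high probability. Using the estimated signs adds at most $\sum_A|\widehat\mu_A-\mu_A|$ and a negligible term. The expectation of this sum is $\lesssim(R/h)^k/\sqrt N$, which is $\lessapprox h^\sigma$ because $h\ge h_{\rm or}$.

*Proof of part 2.* Each $W$ produces $O((R/h)^k)$ groups, each containing $O((R/h)^{d-k})$ cubes. By Bernstein's inequality and a union bound, with high probability the sum of $\widehat\mu_A-\mu_A$ over every group of every $W$ is $\lessapprox h^{-(d-k)/2}/\sqrt N$ in absolute value. The objective is therefore uniformly accurate to within
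$$\lessapprox h^{-(d+k)/2}/\sqrt N\le h^\sigma.$$
On each group of $W_0$, the function $g_P$ oscillates by $O(h^\alpha)$. By Assumption 2, some labeling of these groups has excess risk $O(h^\sigma)$.

*Proof of part 3.* Given $\widehat V$, the mean of $\widehat G$ is negligibly far from $\mathsf T\mathsf E_{\widehat V}g_Q$. Its integrated variance is $\lessapprox h^{-k}/n_Q\le h^\tau$ by (13). Lemmas 8 and 9 finish the proof. ∎

### A.3 Proof of Theorem 4

The lower bound follows from Theorem 2.

The analysis of $\widehat f_P$, and of the private noise in $\widehat f_{PQ}$, used only that $\mathbb P(|X|>R)$ is negligible. If $h\ge h_Q$, minimize the public empirical risk over all labelings of $W$-cells meeting $B_R$, for all $W\in\mathcal W$. This class has log-cardinality $\lessapprox h^{-k}$, so the excess risk is $\lessapprox h^\alpha+\sqrt{h^{-k}/n_Q}\lesssim h^\alpha$.

It remains to show that, for $h\ge h_{\rm det}$, the partition selected by (3) admits a good labeling. Condition on the public features, which all lie in $B_R$ with high probability. Write the label vector as $\mathbf Y=\mathbf g+\mathbf e$, where $g_i=g_P(X_i)$.

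The score (3) equals $\mathbf Y^\top\mathsf M_W\mathbf Y$ for a symmetric matrix $\mathsf M_W$ with zero diagonal. On a group $G$, the matrix $I-\mathsf M_W$ is $|G|/(|G|-1)$ times the centering projection. Hence
$$0\preceq I-\mathsf M_W\preceq2I,\qquad\|\mathsf M_W\|\le1,\qquad\|\mathsf M_W\|_F^2\lessapprox h^{-k}.$$
Put $\Delta_W=\mathbf g^\top(I-\mathsf M_W)\mathbf g$. Up to a term that does not depend on $W$, the score is
$$-\Delta_W-2\mathbf e^\top(I-\mathsf M_W)\mathbf g+\mathbf e^\top\mathsf M_W\mathbf e.$$

With high probability, uniformly in $W$, Hoeffding's inequality bounds the middle term by $C\sqrt{\Lambda\Delta_W}$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the last term by $C(\sqrt\Lambda\|\mathsf M_W\|_F+\Lambda\|\mathsf M_W\|)$. Comparing $\widehat V$ with $W_0$ gives
$$\Delta_{\widehat V}\lessapprox\Delta_{W_0}+h^{-k/2}.$$

For $W_0$, groups formed at leaves contribute $O(n_Qh^{2\alpha})$. A group formed at a larger cube has at most $2^k$ points. Cubes of side $t$ therefore contribute $O((R/t)^kt^{2\alpha})$, which is $\lessapprox1$ because $k\le2\alpha$. There are $O(\Lambda)$ levels and at most one ungrouped point. Since $h\ge h_{\rm det}$, we conclude that $\Delta_{\widehat V}/n_Q\lessapprox h^{2\alpha}$.

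The quantity $\Delta_{\widehat V}$ dominates the sum of squared deviations of the $g_i$ from their $\widehat V$-cell means. Let $f$ label each cell by the sign of that mean. Then
$$\frac1{n_Q}\sum_i|g_i|\,\mathbf 1\{f(X_i)g_i<0\}\le\sqrt{\Delta_{\widehat V}/n_Q}\lessapprox h^\alpha.$$
A multiplicative Chernoff bound and a union bound over all cell labelings give, with high probability,
$$\mathcal E(f)\lessapprox h^\alpha+h^{-k}/n_Q\le h^\alpha+h^{2\alpha-k/2}\le2h^\alpha.\qquad∎$$

### A.4 Proof of Theorem 5

Use the family of Section A.1 with $h=\underline h/(C\Lambda^C)$. If $\underline h\le h_Q\wedge h_{\rm or}$, then (11) applies. Otherwise $\underline h\le h_{\rm det}\wedge h_{\rm int}\wedge h_\times$. By increasing $C$, we can then make both $vh^{k/2}$ and $B_0(1+v)$ smaller than any given constant.

Let $\mathbb H_{O,\omega}$ be the law of the history when the public data is unchanged but the private data comes from $P_0$. We show that $\mathbb P_{O,\omega}$ is close to $\mathbb H_{O,\omega}$ on average.

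**A halting rule.** Let $\mathcal H_t$ be the history after step $t$, and let $i_t$ be the speaker at that step. Under $\mathbb H$, the private records are independent given the history, and $b_{i,t,j}=\mathbb E[Y_i\phi_j(OX_i)\mid\mathcal H_t]$. Thus each $b_{i,t}$ is a martingale that starts at zero and moves only when user $i$ speaks. Put
$$\delta_t=b_{i_t,t}-b_{i_t,t-1},\qquad e_t=\mathbb E_{\mathbb H}\big[|\delta_t|^2\mid\mathcal H_{t-1}\big].$$
The quantity $e_t$ is a function of $(O,\mathcal H_{t-1})$ alone. Orthogonality of martingale increments gives $\mathbb E_{\mathbb H}[\sum_te_t\mid O,D^Q]=I_0(O,D^Q)$.

Let $B=100B_0$. Halt the protocol just before $\sum_te_t$ would exceed $B$. By Markov's inequality, (7) and (9),
$$\mathbb E_{O,\omega}\,\mathbb H_{O,\omega}(\text{halt})\le0.01+Cvh^{k/2}.\tag{14}$$

**Information in the halted protocol.** Let $\mathcal K$ be the average over $(O,\omega)$ of the divergence from the halted version of $\mathbb P_{O,\omega}$ to that of $\mathbb H_{O,\omega}$. It is finite by (8).

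The likelihood ratio at step $t$ is $1+\langle\omega,\delta_t\rangle/(1+\langle\omega,b_{i_t,t-1}\rangle)$. The divergence of this step is therefore at most
$$4\,\mathbb E_{\mathbb H}\big[\langle\omega,\delta_t\rangle^2\mid\mathcal H_{t-1}\big].$$

In the real halted experiment, let $\pi_t$ be the posterior of $\omega$ given $(O,\mathcal H_t)$. Let $G_t$ be its divergence from the uniform law. For a unit vector $a$ and uniform $\omega$, we have $\mathbb Ee^{\langle\omega,a\rangle^2/4}\le\sqrt2$. The variational formula for divergence then gives
$$\mathbb E_{\pi_t}\langle\omega,a\rangle^2\le4(1+G_t).$$

By convexity, $G_t$ is a submartingale. The $e_t$ are predictable, and their sum over the executed steps is at most $B$. The chain rule yields
$$\mathcal K\le16\,\mathbb E\sum_te_t(1+G_{t-1})\le16B\,(1+\mathbb EG_{\rm end}).$$

Now $\mathbb EG_{\rm end}$ is the mutual information between $\omega$ and the halted history, given $O$. It is at most the average divergence to the halted experiment in which both samples come from $P_0$. By (6) and the chain rule, that divergence is at most $Cv+\mathcal K$. Therefore $\mathcal K\le16B(1+Cv+\mathcal K)$. For $B\le1/32$, this gives
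$$\mathcal K\lesssim B_0(1+v).\tag{15}$$

**Conclusion.** The distance between the unhalted laws is at most the distance between the halted laws plus $\mathbb H(\text{halt})$. By (14), (15) and Pinsker's inequality, its average is at most $0.1$.

Under $\mathbb H$, the history depends on $\omega$ only through $D^Q$. The triangle inequality and (6) give $\overline{\rm TV}\le0.2+C\sqrt{vh^k}\le1/2$. Now apply (5). ∎

### A.5 Proof of Theorem 6

Let $h$ be $\overline h$ in the first statement and $\underline h$ in the second. Theorem 3 covers the cases $h\ge h_Q$ and $h\ge h_{\rm or}\vee h_{\rm det}$. We may therefore assume $u\ge h^{-2k}$, together with one of the following.

- **Case A:** $u\ge h^{-d}$.
- **Case B:** $uv\ge h^{-d}$ and $v\ge1$, under the additional conditions of the theorem.

**Step 1: localization.** Cover $B_R$ by $\lessapprox1$ grid cubes of side $1/(2R)$, and divide the samples equally among them. Fix one cube. Parametrize its concentric double by $x=x_0+y/R$ with $y\in[0,1]^d$. The Gaussian density varies by a bounded factor on the double. Let $p$ be its minimum there, and put $q=pR^{-d}\le1$.

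Let $J=\lceil C_0\Lambda\rceil$. Convolve the indicator of $[1/8,7/8]^d$ with $J$ copies of a fixed smooth mollifier, rescaled to radius $1/(8J)$. This classical cutoff $\chi$ is supported in $[0,1]^d$ and equals one on $[1/4,3/4]^d$. Placing one derivative on each mollifier shows that $\|\partial_e^j\chi\|_\infty\le(CJ)^j$ for $j\le J$ and unit vectors $e$.

Expand $F(y)=g_P(x_0+y/R)\chi(y)$ in the orthonormal basis
$$e_\xi(y)=\cos(2\pi\xi\cdot y)+\sin(2\pi\xi\cdot y),\qquad\xi\in\mathbb Z^d.$$
Call the coefficients $\theta_\xi$, and write $\theta_S$ for their restriction to a set $S$. The function $g_P$ is constant in the direction $\Pi_{V^\perp}\xi$. Integrating by parts $J$ times in that direction gives
$$|\theta_\xi|\le2e^{-J}\quad\text{outside the tube }\{\xi:\operatorname{dist}(\xi,V)\le\rho\},\qquad\rho=C'J.\tag{16}$$

Let $H=\lceil1/h\rceil$, and let $F_H$ be the partial sum over $|\xi|_\infty\le H$. Jackson's theorem and the $O((\log H)^d)$ bound on the Lebesgue constant give $\|F-F_H\|_\infty\le a$, for some $a$ with $h^\alpha\le a\lessapprox h^\alpha$.

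It suffices to construct $\widehat F$ such that, with high probability,
$$\|\widehat F-F_H\|_2^2\lessapprox s^2:=\frac{h^{2\sigma}}{q^2}\vee\frac{h^{\sigma+\alpha}}q.\tag{17}$$
To see this, use $\operatorname{sign}\widehat F$ on the original cube. Points with $|g_P|\le2a$ contribute $\lessapprox h^\sigma$ to the excess risk. At any other misclassified point, $|g_P|\le2|\widehat F-F_H|$. Those points contribute at most
$$Cq\min\big\{\|\widehat F-F_H\|_2,\ h^{-\alpha}\|\widehat F-F_H\|_2^2\big\}\lessapprox h^\sigma.$$

**Step 2: private queries.** Put $Y^*=Y\chi(y)p/\varphi_d(X)$ on the double, and $Y^*=0$ elsewhere. Then $|Y^*|\le1$, and every bounded $\Psi$ satisfies
$$\mathbb E\,Y^*\Psi(y)=q\langle\Psi,F\rangle,\qquad\mathbb E\big(Y^*\Psi(y)\big)^2\le q\|\Psi\|_2^2.$$
Ask $m$ fresh users to release $Y^*\Psi(y)$ with Laplace noise of scale $2\|\Psi\|_\infty/\varepsilon$. This is $\varepsilon$-LDP. With high probability, their average divided by $q$ estimates $\langle\Psi,F\rangle$ to within
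$$t(\Psi)=\frac{C\Lambda\|\Psi\|_\infty}{q\varepsilon\sqrt m}.$$
Steps 3 and 4 make $\lessapprox1$ queries in total, so there we can take $m\gtrapprox n_P$.

**Step 3: testing a set of frequencies.** For $S\subset[-H,H]^d\cap\mathbb Z^d$, we construct a test with two properties, each holding with high probability.

- (i) If $S$ misses the tube, the test declares it empty.
- (ii) If the test declares $S$ empty, then $|\theta_S|\lessapprox s$.

Draw $C\Lambda$ independent random functions $\Psi$ in the span of $\{e_\xi:\xi\in S\}$, as described below. Declare $S$ empty if every answer has absolute value at most $2t(\Psi)$.

Property (i) follows from (16) and $|\langle\Psi,F\rangle|\le\|\Psi\|_\infty|\theta_S|$. For (ii), it suffices that each draw satisfies $|\langle\Psi,F\rangle|>3t(\Psi)$ with constant probability whenever $|\theta_S|\ge C\Lambda^Cs$. To bound $\|\Psi\|_\infty$, we use that a trigonometric polynomial of degree $H$ attains half its supremum on a grid of $O(H^d)$ points.

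*Case A.* Take $\Psi=\sum_{\xi\in S}\zeta_\xi e_\xi$ with independent standard Gaussian coefficients. With high probability $\|\Psi\|_\infty\lessapprox h^{-d/2}$, so
$$t(\Psi)\lessapprox\frac{h^{-d/2}}{q\sqrt N}\le\frac{h^\sigma}q\le s.$$
Since $\langle\Psi,F\rangle\sim\mathcal N(0,|\theta_S|^2)$, property (ii) follows.

*Case B.* Here $V$ is a line and $\tau=\sigma+\alpha$. In each shell $2^j\le|\xi|<2^{j+1}$, group the frequencies by the point nearest to $\xi/|\xi|$ in a maximal $2^{-j}$-separated subset of the sphere. Let $\xi=0$ form its own group. This splits $S$ into sets $S_l$ of size $O(H)$. The tube meets $O(\rho^{d-1})$ of them in each shell, and hence $\lessapprox1$ in total.

For each draw, use $m'\gtrapprox n_Q$ fresh public records and independent standard Gaussians $\zeta_l$ to form
$$\tilde\theta_\xi=\frac1{m'q}\sum_iY_i^*e_\xi(y_i),\qquad\Psi=\sum_l\zeta_l\sum_{\xi\in S_l}\tilde\theta_\xi e_\xi.$$

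Suppose $|\theta_S|\ge C\Lambda^Cs$. By (16), some $l$ has $|\theta_{S_l}|\gtrapprox|\theta_S|$. The inner product $\langle\tilde\theta_{S_l},\theta_{S_l}\rangle$ has mean $|\theta_{S_l}|^2$ and variance at most $|\theta_{S_l}|^2/(m'q)$. Since $n_Qqs^2\ge v\ge1$, it exceeds half its mean with probability at least $3/4$.

Given the public records, $\langle\Psi,F\rangle$ is a centered Gaussian whose standard deviation is at least this inner product. So, with constant probability,
$$|\langle\Psi,F\rangle|\gtrapprox|\theta_S|^2.\tag{18}$$

At a fixed $y$, Bernstein's inequality gives, with high probability,
$$\Big|\sum_{\xi\in S_l}\tilde\theta_\xi e_\xi(y)\Big|\lessapprox\sqrt H\,|\theta_{S_l}|+\sqrt{\frac{|S_l|}{n_Qq}}+\frac{|S_l|}{n_Qq}.$$
Sum the squares over $l$ and apply a Gaussian tail bound on the grid. With high probability,
$$t(\Psi)\lessapprox\frac{h^{-1/2}|\theta_S|}{q\sqrt N}+\frac{h^{-d/2}}{q^{3/2}\sqrt{Nn_Q}}+\frac{h^{-(d+1)/2}}{q^2n_Q\sqrt N}.$$
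We bound the three terms in turn.

- Since $u\ge h^{-2}$, the first is at most $s|\theta_S|$.
- Since $uv\ge h^{-d}$, the second is at most $(h^\sigma/q)(h^\tau/q)^{1/2}\le s^2$.
- Using also $v\ge1$ and $\alpha\ge1/2$, the third is at most $h^{2\sigma+\alpha-1/2}/q^2\le s^2$.

Together with (18), these bounds prove (ii).

**Step 4: finding the tube.** Start with $\mathcal B=[-H,H]^d$, where we may assume $H\ge\rho$. Let $B_1$ be the unit ball. Choose $\eta>0$, depending only on $d$, so that $\sqrt dB_1\cap\{|y_1|\le2\eta\}$ has at most half the volume of $B_1$.

By John's theorem, the symmetric convex body $\mathcal B$ satisfies
$$\Sigma B_1\subset\mathcal B\subset\sqrt d\,\Sigma B_1$$
for some positive definite $\Sigma$. Let $W$ be the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\rho/\eta$. Stop if $\dim W\le k$.

Otherwise, for each $e$ in an $(\eta/\sqrt d)$-net of the unit sphere of $W$, test
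$$S_e=\{\xi\in\mathcal B\cap\mathbb Z^d:\ |e\cdot\Sigma^{-1}\xi|>2\eta\}.$$
Choose an $e$ whose set is declared empty. Replace $\mathcal B$ by $\mathcal B\cap\{|e\cdot\Sigma^{-1}\xi|\le2\eta\}$ and repeat. If there is no such $e$, output any classifier.

With high probability such an $e$ exists. Indeed, since $\dim W>k$, some unit vector $e_*\in W$ is orthogonal to $\Sigma^{-1}V$. On the tube,
$$|e_*\cdot\Sigma^{-1}\xi|\le\rho|\Sigma^{-1}e_*|\le\eta.$$
Replacing $e_*$ by the nearest net point adds at most $\eta$ on $\mathcal B$. The corresponding $S_e$ misses the tube, so (i) applies.

Each iteration at least halves the volume of $\mathcal B$ and retains the ball of radius $\rho$. There are therefore $O(\Lambda)$ iterations. By (ii), the discarded coefficients have total squared norm $\lessapprox s^2$. The final body lies within distance $\sqrt d\,\rho/\eta$ of a subspace of dimension at most $k$. It thus contains $O(H^k\rho^{d-k})\lessapprox h^{-k}$ lattice points.

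**Step 5: estimation.** Query $e_\xi$ for each remaining frequency, with $m\gtrapprox n_Ph^k$ fresh users. Set all other coefficients to zero. With high probability, the total squared error on the remaining frequencies is
$$\lessapprox\frac{h^{-2k}}{q^2N}\le\frac{h^{2\sigma}}{q^2}\le s^2.$$
This proves (17). All cubes, and all queries within an iteration, run in parallel, so the protocol has $O(\Lambda)$ rounds. ∎

## References

- J. Acharya, C. Canonne, Y. Liu, Z. Sun, and H. Tyagi. Interactive inference under information constraints. *IEEE Trans. Inf. Theory*, 2022.
- A. Auddy, T. T. Cai, and A. Chakraborty. Minimax and adaptive transfer learning for nonparametric classification under distributed differential privacy constraints. arXiv:2406.20088, 2024.
- A. Auddy, T. T. Cai, and A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.
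- J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
- A. Beimel, A. Korolova, K. Nissim, O. Sheffet, and U. Stemmer. The power of synergy in differential privacy: Combining a small curator with local randomizers. *ITC*, 2020.
- T. Berrett and C. Butucea. Classification under local differential privacy. arXiv:1912.04629, 2019.
- C. Butucea, A. Rohde, and L. Steinberger. Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. *Ann. Statist.*, 2023.
- T. T. Cai and H. Wei. Transfer learning for nonparametric classification: Minimax rate and adaptive classifier. *Ann. Statist.*, 2021.
- Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
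- J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.
- A. Ganesh et al. Why is public pretraining necessary for private model training? *ICML*, 2023.
- M. Hristache, A. Juditsky, J. Polzehl, and V. Spokoiny. Structure adaptive approach for dimension reduction. *Ann. Statist.*, 2001.
- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.
- A. Lowy, Z. Li, T. Huang, and M. Razaviyayn. Optimal differentially private model training with public data. *ICML*, 2024.
- G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, 2020.
- Y. Ma and H. Yang. Optimal locally private nonparametric classification with public data. *JMLR*, 25(167):1–62, 2024.
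- Y. Ma, H. Zhang, Y. Cai, and H. Yang. Decision tree for locally private estimation with public data. *NeurIPS*, 2023.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- E. Ullah, M. Menart, R. Bassily, C. Guzmán, and R. Arora. Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856, 2024.
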